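# Uniform Conditioning and Fast Local Convergence of a Barrier Filter Method for Sparse Polynomial Programs with Generic Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier methods are studied as the barrier parameter $\mu$ tends to zero, for polynomial programs with an arbitrary but fixed set of monomials. Solutions of such problems can lack Lagrange multipliers, strict complementarity or second order sufficiency for all coefficients in an open set. It is shown that nevertheless, for almost all coefficients and barrier weights, the componentwise condition number of every KKT point of the barrier problem stays bounded as $\mu\to0$. Newton's method in the logarithms of the variables and multipliers therefore has a region of quadratic convergence that does not shrink with $\mu$.

This Newton step is combined with the line search filter method of Wächter and Biegler. Suppose that the constraints bound the variables, and that the restoration phase does not fail and takes short steps near feasibility. Then, for almost all data and a suitable sequence of barrier parameters, the iterates converge with R-order at least two, and the line search is needed only finitely often. KKT error $O(\epsilon)$ is reached with $\log_2\ln(1/\epsilon)+O(\log^*(1/\epsilon))$ factorizations, where the constants depend on the problem and the run. For randomly perturbed coefficients, an explicit bound on the condition number is given that depends neither on $\mu$ nor on the size of the coefficients.

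**Keywords:** nonlinear programming – polynomial optimization – barrier method – filter method – line search – degeneracy – condition number – local convergence

## 1 Introduction

Wächter and Biegler [24, 25] carried the filter of Fletcher and Leyffer [7] over to line search barrier methods. The report [24] proves global and fast local convergence for a fixed barrier parameter $\mu$. It assumes bounded iterates and a regular constraint Jacobian near all feasible points. For the limit $\mu\to0$ it refers to work such as [9], which requires linearly independent active constraint gradients, strict complementarity and second order sufficiency. It leaves open how the Hessian corrections should be scaled in this limit.

These regularity conditions hold for almost all linear perturbations of the objective and right hand sides [21]. Such perturbations, however, add terms that the model does not contain. If only the coefficients that are present may vary, degeneracy can be stable. For example, with $x=(\xi_1,\xi_2,\xi_3)$, the origin is a strict local minimizer of

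$$\min\ \kappa_1\xi_1-\kappa_2\xi_2\quad\text{s.t.}\quad\kappa_3\xi_1^3-\kappa_4\xi_2^2-\kappa_5\xi_3=0,\quad x\ge0$$

for all positive coefficients, and it never has Lagrange multipliers.

In this paper we show that degeneracy of this structural kind is harmless, provided that steps are taken in the right variables. The analysis in [24] scales the Newton system by $X=\operatorname{diag}(x)$, which suggests working with $\ln x$. We do this, and treat the multipliers in the same way. For polynomial problems, the convergence of Newton's method is then governed by a single number, the sensitivity of a KKT point to relative changes in the coefficients. Our main result is that, for every set of monomials and almost all coefficients and barrier weights, this number is bounded as $\mu\to0$. This remains true when variables vanish at different rates and multipliers diverge. Convergence of order two follows without any regularity assumption at the limit point.

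Fast local convergence of interior methods is known at regular solutions [9, 11]. Results for degenerate problems, such as [23] and the theory of stabilized SQP [13], assume that multipliers exist and satisfy a second order condition. Basu and Mohammad-Nezhad [3] show that bounded central paths of polynomial programs become analytic after a power substitution in $\mu$. Ramification of central paths is used for superlinear methods in semidefinite optimization in [17]. Singular roots of polynomial systems can be computed by deflation [15] or by endgames that exploit fractional power series [12, 18]. Our method needs no enlarged systems, rank decisions in the local phase, or estimates of exponents.

Logarithmic variables have been used by Permenter [20] for convex quadratic programs. Malajovich [16] uses them for sparse polynomial systems and bounds the cost of path following by an integral of a condition number. Our tools are classical: Puiseux expansions with parameters [19], and Khovanskii's nondegeneracy argument [14]. To our knowledge, the uniform conditioning of nonconvex barrier problems and its algorithmic consequences are new.

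Section 2 states the algorithm. Section 3 treats a fixed value of $\mu$. For almost all data, and under conditions on the variable bounds and the restoration phase, we derive the boundedness and regularity assumptions of [24] instead of imposing them. Section 4 proves uniform conditioning (Theorem 2) and the convergence rate (Theorem 3).

Section 5 gives an explicit probabilistic bound on the condition number and answers the question about Hessian corrections for generic weights. It also treats problems without strictly feasible points. Finally, it shows that the usual steps converge at best linearly on an open set of problems covered by our results.

*Notation.* The $i$-th component of a vector $v$ is $v^{(i)}$, and $\mathbf 1$ is the vector of ones. Exponentials, logarithms, quotients and the product $\circ$ of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\sigma_{\min}$ for the smallest singular value. The letter $C$ denotes constants that may change from line to line. The number $\log^*t$ counts how often the logarithm must be applied to $t$ to obtain a value at most one.

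## 2 A Barrier Filter Method in Logarithmic Variables

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{1}$$

where $f$ and the $m<n$ components of $c$ are polynomials. The barrier problem is

$$\min_{x>0}\ f(x)-\mu\,w^T\ln x\quad\text{s.t.}\quad c(x)=\mu r,\tag{2}$$

with weights $w>0$. The usual choice is $r=0$. Relaxations with $r\neq0$, as in [10], are needed in Section 5.3. With $A=\nabla c(x)$, a *KKT point* of (2) is a pair $v=(x,\lambda)$ with $x>0$ at which

$$\Phi(v):=\big(X(\nabla f+A\lambda)-\mu w,\ \ c-\mu r\big)\tag{3}$$

vanishes.

Number the terms of $f$ and of the components of $c(x)-\mu r$ by $\nu=1,\dots,N$, and write term $\nu$ as $\kappa_\nu\mu^{\rho_\nu}x^{a_\nu}$. Here $\rho_\nu=1$ for the nonzero entries of $-\mu r$, and $\rho_\nu=0$ otherwise. Every constraint has at least one term. The *pattern* consists of the exponents $a_\nu,\rho_\nu$ and the assignment of the terms to the functions. It is arbitrary and fixed throughout. The *data* are

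$$p=(\kappa,w)\in\Omega:=\{(\kappa,w):\ \kappa_\nu\ne0\text{ for all }\nu,\ w>0\},$$

and "almost all" refers to Lebesgue measure on $\Omega$. The algorithm has three ingredients.

**1. Newton steps.** Let $x>0$, let all components of $\lambda$ be nonzero, and put $z=\ln|v|$. Define $b_\nu=(a_\nu,0)$ if term $\nu$ belongs to $f$. If it belongs to constraint $j$, define $b_\nu=(a_\nu,e_j)$ with the $j$-th unit vector $e_j$. The terms of the Lagrangian are then $t_\nu=\kappa_\nu\mu^{\rho_\nu}v^{b_\nu}$.

Let $B$ be the matrix with columns $b_\nu$, and put $T=\operatorname{diag}(t)$, $\Lambda=\operatorname{diag}(\lambda)$ and $\bar w=(w,0)$. The KKT conditions and their Jacobian with respect to $z$ are

$$F:=Bt-\mu\bar w=\operatorname{diag}(I,\Lambda)\,\Phi=0,\qquad K:=BTB^T.\tag{4}$$

With $W=\nabla^2_{xx}(f+\lambda^Tc)$ we have

$$K=\begin{bmatrix}XWX+\operatorname{diag}(X(\nabla f+A\lambda))&XA\Lambda\\ \Lambda A^TX&\Lambda\operatorname{diag}(c-\mu r)\end{bmatrix}.\tag{5}$$

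At a KKT point this is the scaled matrix [24, Eq. (23)] for (2), up to the scaling by $\Lambda$. At other points only diagonal terms are changed.

We call $v$ *regular* if $x>0$, no multiplier is zero, and $K$ is nonsingular. If a regular point exists, then $B$ has full row rank and $\|e\|_B:=\|B^Te\|$ is a norm. The Newton step and its length are

$$v^+=v\circ\exp(\Delta),\qquad\Delta=-K^{-1}F,\qquad\beta(v)=\|\Delta\|_B.\tag{6}$$

A point *solves the barrier problem* if it is regular and

$$\beta(v)\le\mu,\qquad\|\nabla f+A\lambda-\mu X^{-1}w\|\le\mu,\qquad\|c-\mu r\|\le\mu.\tag{7}$$

**2. Extrapolation.** Put $s=\ln(1/\mu)$. Differentiating $F=0$ with respect to $s$ gives the tangent

$$\dot z(v)=K^{-1}(BT\rho-\mu\bar w).\tag{8}$$

**3. Filter line search.** When Newton's method fails, we apply the filter method to (2) in the variables $y=\ln x$. Write the $j$-th component of $c-\mu r$ as $c_j^+-c_j^-$, the sums of the moduli of its positive and of its negative terms. We assume that both sums are nonempty, since otherwise (2) is infeasible. Then (2) becomes

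$$\min_y\ \varphi(y):=f(\exp y)-\mu w^Ty\quad\text{s.t.}\quad h(y)=0,\qquad h^{(j)}:=\ln c_j^+-\ln c_j^-.\tag{9}$$

Put $\theta=\|h\|$. We use Algorithm I of [24] in its form for problems without bounds. It computes $d_k$ from

$$\begin{bmatrix}H_k&\nabla h(y_k)\\ \nabla h(y_k)^T&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}\nabla\varphi(y_k)\\ h(y_k)\end{pmatrix}\tag{10}$$

and backtracks from the step size $\alpha=1$. A trial point is rejected if its pair $(\theta,\varphi)$ lies in the filter. Initially the filter is $\{\theta\ge\theta_{\max}\}$, with $\theta(y_0)<\theta_{\max}<\infty$.

Write $\theta_k=\theta(y_k)$, $\varphi_k=\varphi(y_k)$ and $g_k=\nabla\varphi(y_k)$. If the switching condition

$$g_k^Td_k<0\quad\text{and}\quad\alpha\,(-g_k^Td_k)^{s_\varphi}>\delta_0\theta_k^{s_\theta}\tag{11}$$

holds, the step must satisfy an Armijo condition for $\varphi$. Otherwise the new pair must lie outside the interior of

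$$\{(\theta,\varphi):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \ \varphi\ge\varphi_k-\gamma_\varphi\theta_k\},\tag{12}$$

and the set (12) is added to the filter. As in [24], the new iterate is required to lie outside the updated filter.

The restoration phase is called if $\alpha$ falls below the bound [24, Eq. (21)], or if $\sigma_{\min}(\nabla h(y_k))\le b_0\theta_k$. It either fails or returns a point outside the filter and outside (12), and then (12) is added to the filter. The constants satisfy $\gamma_\theta,\gamma_\varphi\in(0,1)$, $\delta_0,b_0>0$, $s_\theta>1$ and $s_\varphi>2s_\theta$.

At every iterate we choose $\lambda$ to minimize the Euclidean norm of the first block of (3). We stop as soon as $(\exp y_k,\lambda)$ solves the barrier problem.

**Algorithm II**

*Given:* a positive starting point, and barrier parameters $\mu_l=\exp(-s_l)$ with

$$0<s_0<s_1<\cdots,\qquad s_l\to\infty,\qquad\ln s_{l+1}=o(s_l).\tag{13}$$

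1. *Initialize.* Run the filter method for $\mu_0$ to obtain $v_0$. Set $l\leftarrow0$.
2. *Extrapolate.* Set $v\leftarrow v_l\circ\exp\big((s_{l+1}-s_l)\dot z(v_l)\big)$, with $\dot z$ evaluated for $\mu_l$.
3. *Take full Newton steps for $\mu_{l+1}$.* For $i=0,1,2,\dots$:
   - If $v$ is not regular or $\beta(v)>2^{-i-1}$, go to Step 4.
   - If (7) holds, set $v_{l+1}=v$ and go to Step 5.
   - Otherwise set $v\leftarrow v^+$.
4. *Line search.* Run the filter method for $\mu_{l+1}$ from $x_l$, with a new filter, to obtain $v_{l+1}$.
5. *Continue.* Set $l\leftarrow l+1$ and go to Step 2.

The algorithm stops if a restoration phase fails.

**Remark 1.** Step 2 reuses the factorization that was computed for (7). Step 3 is finite. Otherwise its steps would be summable, the logarithms of its iterates would converge, and $F=-K\Delta$ would tend to zero. Then (7) would eventually hold.

## 3 Global Convergence

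### 3.1 Assumptions and Preliminary Results

**Assumptions G.**

- **(G1)** For every $\bar\theta\ge0$, the set of all $x>0$ that satisfy $\theta(\ln x)\le\bar\theta$ for some $\mu\in(0,\mu_0]$ is bounded.
- **(G2)** In each run of the filter method, the symmetric matrices $H_k$ are bounded and uniformly positive definite on the null space of $\nabla h(y_k)^T$.
- **(G3)** For each run there are $\theta_R,C_R>0$ such that a restoration phase that starts with $\theta_k\le\theta_R$ and succeeds satisfies $\|y_{k+1}-y_k\|\le C_R\theta_k$.

Assumption (G1) holds if every variable has an upper bound, written as an equation with a slack variable. The other two assumptions concern the implementation. The choice $H_k=I$ satisfies (G2). Under the conclusion of Lemma 2 below, Gauss–Newton steps of minimal norm satisfy (G3), because near feasibility they have length $O(\theta)$ and reduce $\theta$ quadratically.

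**Lemma 1.** *Fix $\mu>0$. For almost all $p$, every KKT point of (2) is regular.*

*Proof.* Differentiate $\Phi$ with respect to $w$ and one coefficient from each constraint. The result is a block triangular matrix with nonsingular diagonal blocks. Hence the set $Z=\{(p,v):x>0,\ \Phi=0\}$ is a manifold of the same dimension as $\Omega$. For the same reason, each subset $Z\cap\{\lambda^{(j)}=0\}$ is a manifold of dimension one less, so its projection to $\Omega$ has measure zero.

The critical points of the projection $Z\to\Omega$ are the points at which $\partial\Phi/\partial v$ is singular. By Sard's theorem their image has measure zero. Finally, $K=\operatorname{diag}(I,\Lambda)\,(\partial\Phi/\partial v)\operatorname{diag}(v)$ at a KKT point. □

The next lemma replaces the constraint qualification of [24], which may fail on the boundary of the orthant for all coefficients. The argument follows [14].

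**Lemma 2.** *Fix $\mu>0$. For almost all $\kappa$ there are $\theta_A,M_A>0$ such that, for all $y\in\mathbb R^n$,*

$$\theta(y)\le\theta_A\quad\Longrightarrow\quad\sigma_{\min}(\nabla h(y))\ge M_A.$$

*Proof.* Let $I$ be a set of terms that contains at least one term of each sum $c_j^\pm$. Let $h^I$ be defined like $h$ from these terms only. The map $(y,\kappa)\mapsto h^I$ is a submersion. By Sard's theorem, for almost all $\kappa$, zero is a regular value of each of the finitely many maps $h^I(\cdot)$. Fix such a $\kappa$.

Let $\pi_\nu(y)$ be the modulus of term $\nu$, divided by the sum $c_j^\pm$ to which it belongs. Then $\nabla h^{(j)}=\sum_\nu\operatorname{sign}(\kappa_\nu)\pi_\nu a_\nu$, where the sum runs over the terms of constraint $j$.

Suppose that $h(y_k)\to0$ and $\sigma_{\min}(\nabla h(y_k))\to0$. After passing to a subsequence, $\pi(y_k)\to\bar\pi$. Put $I=\{\nu:\bar\pi_\nu>0\}$. For $\nu,\nu'\in I$ in the same constraint, the ratio of the moduli of these two terms tends to $\bar\pi_\nu/\bar\pi_{\nu'}$. If their signs differ, this uses $h(y_k)\to0$.

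The logarithms of all these ratios form an affine function of $y$, and its range is closed. Hence all the limits are attained at one point $\bar y$. The weights $\bar\pi_\nu$ add up to one within each sum $c_j^\pm$. Therefore $h^I(\bar y)=0$, and the weights of $h^I$ at $\bar y$ are $\bar\pi$. It follows that $\nabla h^I(\bar y)=\lim_k\nabla h(y_k)$ is rank deficient, a contradiction. □

### 3.2 Boundedness of the Iterates

The filter method need not decrease $\varphi$, so we must show that $y_k$ cannot drift to infinity.

**Lemma 3.** *Suppose that Assumptions G and the conclusion of Lemma 2 hold, and that no restoration phase fails. Then the iterates $y_k$ and the directions $d_k$ of a run of the filter method are bounded.*

*Proof.* Since $\theta_k<\theta_{\max}$, (G1) gives $y_k\le\bar y$ for some vector $\bar y$. On the convex set $\{y\le\bar y\}$, the derivatives $\nabla\varphi$, $\nabla^2\varphi$ and $\nabla h$ are bounded. On this set $\varphi$ is also bounded below, and $\varphi(y)\to\infty$ as $\|y\|\to\infty$.

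Whenever (10) is used, we have $\sigma_{\min}(\nabla h(y_k))\ge\min\{M_A,b_0\theta_A\}$. Together with (G2), this shows that $d_k$ and $\lambda_k^+$ are bounded. It remains to bound $\varphi_k$ from above.

Let $\mathcal A$ be the set of iterations that add (12) to the filter. In all other iterations $\varphi$ decreases. Put $\gamma=s_\theta/s_\varphi\in(0,1)$. We first show that

$$\varphi_{k+1}-\varphi_k\le C\theta_k^{\gamma}\qquad\text{if }k\in\mathcal A\text{ and }\theta_k\le\theta_R.\tag{14}$$

For a restoration phase this follows from (G3). Otherwise (11) fails for the accepted step size $\alpha\le1$. Since $s_\varphi>1$, this gives $\alpha\max\{0,-g_k^Td_k\}\le C\theta_k^\gamma$. The component of $d_k$ in the range of $\nabla h(y_k)$ is $O(\theta_k)$. Hence (10) and (G2) give, for some $M_H>0$,

$$g_k^Td_k=-d_k^TH_kd_k+h(y_k)^T\lambda_k^+\le-M_H\|d_k\|^2+C\theta_k.$$

Thus $\alpha\|d_k\|^2\le C\theta_k^\gamma$ and $g_k^Td_k\le C\theta_k$, and Taylor's theorem gives (14).

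Now divide the iterations in $\mathcal A$ with $\theta_k>0$ into the classes

$$\mathcal A_i=\{k\in\mathcal A:\ (1-\gamma_\theta)^{i+1}<\theta_k/\theta_{\max}\le(1-\gamma_\theta)^i\},\qquad i\ge0.$$

If $k<k'$ lie in the same class, then $\theta_{k'}\ge(1-\gamma_\theta)\theta_k$. Since $y_{k'}$ is acceptable to the filter,

$$\varphi_{k'}<\varphi_k-\gamma_\varphi\theta_k.\tag{15}$$

Each class is therefore finite. Choose $k_0$ such that $\theta_k\le\theta_R$ for all $k\in\mathcal A$ with $k\ge k_0$.

Put $M_k=\max_{k_0\le j\le k}\varphi_j$. By (14), this sequence can increase only in iterations that belong to one of the classes. Let $k_i$ be the first index in $\mathcal A_i$ that is at least $k_0$. By (14) and (15), every $k\ge k_i$ in this class satisfies

$$\varphi_{k+1}\le M_{k_i}+C(1-\gamma_\theta)^{i\gamma}.$$

The total increase of $M_k$ due to $\mathcal A_i$ is thus at most $C(1-\gamma_\theta)^{i\gamma}$. These bounds are summable over $i$. □

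### 3.3 Solution of the Barrier Problem

We use Theorem 2 of [24] in its form without bounds, which is [25, Theorem 2]. Its hypotheses hold in the following situation:

- The method does not stop, and every restoration phase succeeds.
- The iterates and directions are bounded, $\varphi$ and $h$ are smooth, and (G2) holds.
- $\sigma_{\min}(\nabla h(y_k))$ is bounded away from zero whenever (10) is used.
- The singular value test calls no restoration phase when $\theta_k$ is below some positive threshold.

Its conclusion is that a subsequence of $\{y_k\}$ converges to a KKT point of (9).

**Theorem 1.** *Fix $\mu\in(0,\mu_0]$. For almost all $p$ the following holds. If Assumptions G are satisfied and no restoration phase fails, then the filter method, from any starting point, solves the barrier problem after finitely many iterations.*

*Proof.* Take $p$ as in Lemmas 1 and 2, and suppose that the run does not stop. Lemmas 2 and 3 verify the hypotheses above, so a subsequence converges to a KKT point of (9). At feasible points $\nabla h^{(j)}=X\nabla c^{(j)}/c_j^+$. The limit therefore corresponds to a KKT point of (2), which is regular by Lemma 1.

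By (5), $XA$ has full rank at this point, so the least squares multipliers converge along the subsequence. By continuity, (7) holds at some iterate, a contradiction. The same argument shows that (7) holds if an iterate is an exact KKT point. □

## 4 Local Convergence

### 4.1 The Condition Number and Newton's Method

At a regular point define

$$P=B^TK^{-1}BT,\qquad\Gamma(v)=\|P\|.$$

The matrix $P$ is a nonzero projection, so $\Gamma\ge1$. At a regular KKT point, the implicit function theorem gives

$$B^T\frac{\partial z}{\partial\ln|\kappa|}=-P.\tag{16}$$

Thus $\Gamma$ is the relative sensitivity of the monomials $v^{b_\nu}$ to relative changes in the coefficients. For positive definite $T$, it is bounded in terms of $B$ alone [22]. In our setting $T$ is indefinite, and no such bound is available.

For points $v,v'$ with the same signs put $\operatorname{dist}(v,v')=\|\ln(v/v')\|_B$. If the signs differ, the distance is infinite.

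**Lemma 4.**

*(a) If $v$ is regular and $\beta(v)<1$, then $v$ is an exact KKT point for the coefficients $\kappa\circ(\mathbf 1+B^T\Delta)$.*

*(b) Let $v_*$ be a regular KKT point, let $\Gamma\ge\Gamma(v_*)$, and suppose that $\varepsilon:=\operatorname{dist}(v,v_*)\le1/(8\Gamma)$. Then $v$ is regular, and*

$$\operatorname{dist}(v^+,v_*)\le\Gamma\varepsilon^2,\qquad\tfrac78\varepsilon\le\beta(v)\le\tfrac98\varepsilon,\qquad\|\dot z(v)-\dot z(v_*)\|_B\le5\Gamma^2\varepsilon.$$

*Proof.* For (a), note that $BT(\mathbf 1+B^T\Delta)=Bt+K\Delta=\mu\bar w$.

For (b), mark quantities at $v_*$ with a star. Put $e=\ln(v/v_*)$, $\eta=B^Te$ and $E=\operatorname{diag}(\exp\eta-\mathbf 1)$. Then $T=T_*(I+E)$ and $\|E\|\le\frac87\varepsilon\le1/(7\Gamma)$. Hence $I+P_*E$ is nonsingular, and so is

$$K=K_*(I+K_*^{-1}BT_*EB^T).$$

Moreover,

$$P=(I+P_*E)^{-1}P_*(I+E),\qquad P-P_*=(I+P_*E)^{-1}P_*E(I-P_*).$$

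It follows that $\|P\|\le\frac43\Gamma$ and $\|P-P_*\|\le\frac83\Gamma^2\varepsilon$.

Since $\mu\bar w=Bt_*=BT\exp(-\eta)$, we have

$$B^T(e+\Delta)=P\big(\eta-\mathbf 1+\exp(-\eta)\big).$$

The vector in parentheses has norm at most $\frac47\varepsilon^2$. This proves the first estimate. The second follows because $\Gamma\varepsilon^2\le\varepsilon/8$. The third follows from

$$B^T\big(\dot z(v)-\dot z(v_*)\big)=(P-P_*)(\rho-\mathbf 1)+P\big(\mathbf 1-\exp(-\eta)\big).\qquad\square$$

### 4.2 Uniform Conditioning

The next lemma is a version of Puiseux's theorem with parameters [19]. Its second case is needed in Section 5.2. We use two standard facts [4]: projections of semialgebraic sets are semialgebraic, and a semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

**Lemma 5.** *Let the parameter be either*

- *(i) $p=(\kappa,w)$, or*
- *(ii) $p=w$, where $\kappa$ is fixed, $r=0$, and $A(x)$ has full column rank at all feasible $x>0$.*

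*There is a nonzero polynomial $\Pi$ with the following property. For every admissible $\bar p$ with $\Pi(\bar p)\ne0$, there are a box $U$ centered at $\bar p$, a number $\bar\mu>0$ and an integer $q\ge1$ such that, for $p\in U$ and $0<\mu<\bar\mu$, all KKT points of (2) are regular. They are the values of finitely many maps $v_*(p,\mu)$, called trajectories. Each trajectory has constant signs and satisfies*

$$z_*(p,s):=\ln|v_*|=-s\,\omega+\zeta\big(p,\exp(-s/q)\big).\tag{17}$$

*Here $q\omega$ is an integer vector that does not depend on $p$, and $\zeta$ is analytic on a neighborhood of $\overline U\times[0,\bar\mu^{1/q}]$.*

*Proof.* Let $Z$ be the semialgebraic set of all $(p,\mu,v)$ with $\mu>0$, $x>0$ and $\Phi=0$. As in Lemma 1, it is a manifold of dimension $\dim p+1$, and the subsets with $\lambda^{(j)}=0$ have dimension $\dim p$. In case (ii), this follows by differentiating $\Phi$ with respect to $w$ and $x$. By Sard's theorem there is a nonzero polynomial $D_0(p,\mu)$ such that all KKT points are regular wherever $D_0\neq0$.

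Let $g$ be a coordinate of $v$. The image of $Z$ in the space of $(p,\mu,g)$ has measure zero, so a nonzero polynomial $Q_g(p,\mu,g)$ vanishes on it. We remove repeated factors and the factor $g$ from $Q_g$. It still vanishes at all KKT points with $D_0\ne0$.

Multiply $D_0$ by the leading coefficient, the constant coefficient and the discriminant of each $Q_g$, regarded as a polynomial in $g$. The product is nonzero and can be written as $\mu^kD_1(p,\mu)$ with $D_1(\cdot,0)\not\equiv0$. Put $\Pi=D_1(\cdot,0)$. If $\Pi(\bar p)\ne0$, choose a complex polydisc $\mathcal U$ centered at $\bar p$ and $\bar\mu>0$ such that $D_1$ is bounded away from zero on $\mathcal U\times\{|\mu|<\bar\mu\}$. Let $U$ be the set of real points of $\mathcal U$. We take $\mathcal U$ so small that all of them are admissible.

Over $\mathcal U\times\{0<|\mu|<\bar\mu\}$ the roots of $Q_g$ are simple and nonzero. The fundamental group of this set is cyclic. After a substitution $\mu=\tau^q$, all roots therefore become single-valued holomorphic functions of $(p,\tau)$ for $\tau\ne0$.

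The leading coefficient of $Q_g$ is a power of $\mu$ times a function without zeros, so the roots grow at most like a power of $1/|\tau|$. By Riemann's extension theorem, each root equals $\tau^{j}u(p,\tau)$, where $j$ is an integer, $u$ is holomorphic also at $\tau=0$, and $u(\cdot,0)\not\equiv0$. The function $u$ has no zeros for $\tau\neq0$. By Hurwitz's theorem it has none for $\tau=0$.

Over the real set $V=U\times(0,\bar\mu)$, the projection of $Z$ is a local diffeomorphism. It is also proper: over a compact subset of $V$, the coordinates of $v$ are roots of the $Q_g$, so they stay bounded and bounded away from zero. The projection is thus a finite covering of the simply connected set $V$, and it splits into finitely many graphs.

Each coordinate of such a graph is a continuous root of $Q_g$. It therefore coincides with one of the functions $\tau^ju(p,\tau)$, where $\tau=\mu^{1/q}$. Taking logarithms, and reducing $U$ and $\bar\mu$, gives (17). □

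We can now prove the central result. It requires neither Assumptions G nor any property of the solutions of (1).

**Theorem 2.** *For every pattern there is a nonzero polynomial $\Pi$ such that, for all data $\bar p\in\Omega$ with $\Pi(\bar p)\neq0$, there are constants $\bar\mu,\bar\beta>0$ and $\bar\Gamma\ge1$ with the following properties for all $\mu\in(0,\bar\mu)$.*

*(a) Every KKT point $v_*$ of (2) is regular, lies on one of finitely many trajectories (17), and satisfies $\Gamma(v_*)\le\bar\Gamma$.*

*(b) If $\operatorname{dist}(v,v_*)\le1/(8\bar\Gamma)$ for a KKT point $v_*$, then the Newton step (6) is defined, and*

$$\operatorname{dist}(v^+,v_*)\le\bar\Gamma\operatorname{dist}(v,v_*)^2.$$

*(c) If $v$ is any regular point with $\beta(v)\le\bar\beta$, then $\operatorname{dist}(v,v_*)\le2\bar\Gamma\beta(v)$ for some KKT point $v_*$.*

*Proof.* Apply case (i) of Lemma 5. The unbounded term in (17) does not depend on $p$, and the derivatives of $\zeta$ are bounded. By (16), $\Gamma$ is bounded by some $\bar\Gamma$ on all trajectories, uniformly for $p\in U$ and $\mu\in(0,\bar\mu)$. This proves (a), and Lemma 4(b) gives (b).

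For (c), choose $\bar\beta\le\frac12$ so small that relative changes of at most $\bar\beta$ in the coefficients keep the data in $U$. Put $u=B^T\Delta$. By Lemma 4(a), $v$ lies on a trajectory for the coefficients $\kappa\circ(\mathbf 1+u)$. Follow this trajectory, with $\mu$ fixed, along the coefficients $\kappa\circ(\mathbf 1+\tau u)$ for $\tau\in[0,1]$. The derivative of their logarithms with respect to $\tau$ has norm at most $2\beta(v)$. Integrating (16) gives the claim. □

**Remark 2.** The exceptional set cannot be omitted. Let $n=1$ and $m=0$, and let $f$ be $(x-1)^4$ written in expanded form. Then $x-1$ has order $\mu^{1/3}$, and $\Gamma$ has order $\mu^{-2/3}$. This degeneracy is caused by relations between the coefficients, not by the pattern.

### 4.3 Rate of Convergence

By (17), trajectories become straight in the variables $z$ and $s$, with an error that is exponentially small in $s$. This permits very long extrapolation steps.

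**Lemma 6.** *Let the data be as in Theorem 2, and let (13) hold. There are $l_0$ and $C$ such that the following is true for $l\ge l_0$. Suppose that $\operatorname{dist}(v_l,v_*(\mu_l))\le2\bar\Gamma\mu_l$ for some trajectory $v_*$. Then the $i$-th iterate in Step 3 has distance at most $\exp(-2^is_l/(2q))$ from $v_*(\mu_{l+1})$. Step 3 succeeds after at most*

$$\log_2(s_{l+1}/s_l)+C$$

*factorizations, and $\operatorname{dist}(v_{l+1},v_*(\mu_{l+1}))\le2\bar\Gamma\mu_{l+1}$.*

*Proof.* Let $\varepsilon_i$ be the distance of the $i$-th iterate from $v_*(\mu_{l+1})$. By (17), $\partial z_*/\partial s=-\omega+O(\exp(-s/q))$. Extrapolation along the exact tangent at $v_*(\mu_l)$ therefore has error $O(s_{l+1}\exp(-s_l/q))$. By Lemma 4(b), using $v_l$ and $\dot z(v_l)$ instead adds an error $O(s_{l+1}\mu_l)$. For large $l$, (13) thus gives

$$\bar\Gamma\varepsilon_0\le\exp(-s_l/(2q))\le\tfrac18.$$

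By Theorem 2(b), $\bar\Gamma\varepsilon_i\le\exp(-2^is_l/(2q))$ for all $i$. In particular, all iterates are regular and have $\beta\le\frac98\varepsilon_i\le2^{-i-1}$. So Step 4 is not reached.

The residuals in (7) are the components of $F=B(t-t_*)$, divided by the components of $v$. We have $|t_\nu-t_{*,\nu}|\le2|t_{*,\nu}|\varepsilon_i$. By (17), all $|t_{*,\nu}|$ and $1/|v^{(j)}|$ are bounded by a fixed power of $1/\mu_{l+1}$. Hence there is $k_1$, independent of $l$, such that (7) holds once $\varepsilon_i\le\mu_{l+1}^{k_1}$. This is the case when $2^i\ge2qk_1s_{l+1}/s_l$, which gives the bound on the number of factorizations. At acceptance, Lemma 4(b) gives $\varepsilon_i\le\frac87\beta\le\frac87\mu_{l+1}$. □

**Theorem 3.** *Fix a pattern and a sequence satisfying (13). For almost all data the following holds. Suppose that Assumptions G are satisfied and that no restoration phase fails. Then, from any starting point:*

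*(a) Every iteration of Algorithm II is finite, and the filter method is called only finitely many times.*

*(b) The sequence $\{x_l\}$ converges to a feasible point $x^*$ of (1), and $\|x_l-x^*\|=O(\mu_l^{1/q})$.*

*(c) Suppose that $s_{l+1}/s_l\to\infty$, and let $\hat x_k$ be the point at which the $k$-th factorization in Step 3 is computed. For every $\varrho\in(1,2)$ and all large $k$,*

$$\|\hat x_k-x^*\|\le\exp(-\varrho^k).$$

*(d) Suppose that $s_{l+1}=\exp(\sqrt{s_l})$, and that the first $\mu_l$ below a tolerance $\epsilon$ is replaced by $\epsilon$. As $\epsilon\to0$, a point that satisfies (7) with $\mu=\epsilon$ is found with at most*

$$\log_2\ln(1/\epsilon)+O(\log^*(1/\epsilon))$$

*factorizations. The constants depend on the data and on the finitely many line search phases.*

*Proof.* Exclude the zero set of $\Pi$ and the exceptional sets of Theorem 1 for the countably many values $\mu_l$. By Theorem 1 and Remark 1, every iteration is finite. For large $l$, (7) and Theorem 2(c) show that $v_l$ has distance at most $2\bar\Gamma\mu_l$ from a trajectory. Lemma 6 then applies inductively, always with the same trajectory. This proves (a).

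By (G1), the $x$-part of this trajectory is bounded. The corresponding components of $\omega$ are therefore nonnegative, and $x_*(\mu)=x^*+O(\mu^{1/q})$ for some $x^*\ge0$. Since $c(x_*(\mu))=\mu r$, the point $x^*$ is feasible. This proves (b).

Summing the bound of Lemma 6 shows that $v_l$ is reached with $\log_2s_l+O(l)$ factorizations. Let $\hat x_k$ be the $i$-th iterate of Step 3 in iteration $l$. Then $2^i\le Cs_{l+1}/s_l$, and for some $c_1>0$,

$$\|\hat x_k-x^*\|\le C\exp\big(-2^is_l/(2q)\big)+C\exp(-s_{l+1}/q)\le C\exp(-c_12^is_l).$$

We also have $k\le\log_2(2^is_l)+O(l)$. In case (c), $l=o(\ln s_l)$, so $2^is_l\ge2^{(1-o(1))k}$. This proves (c).

In case (d), (13) holds, and $s_l$ exceeds $\ln(1/\epsilon)$ after $O(\log^*(1/\epsilon))$ iterations. The proof of Lemma 6 remains valid if $s_{l+1}$ is replaced by a smaller value above $s_l$. The same summation gives (d). □

**Remark 3.** With the bound multipliers $\mu_lX_l^{-1}w$, test (7) shows that all KKT residuals of (1) are $O(\mu_l)$. Thus $x^*$ satisfies the approximate KKT condition [1]. It is a KKT point under the cone-continuity constraint qualification [2], but that qualification is not needed for the rate. As in [24], the limit is not guaranteed to be a local minimizer.

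## 5 Further Results

### 5.1 An Explicit Bound on the Condition Number

The following bound applies to every polynomial program after a small random perturbation of its nonzero coefficients. Let $\bar d$ be the largest degree of a monomial, and put $D=(\bar d+2)^{n+m}$.

**Theorem 4.** *Let $\bar\kappa$ be any vector with nonzero entries, let $0<\sigma\le\frac12$, and let $0<\delta<1$. Choose the ratios $\kappa_\nu/\bar\kappa_\nu$ independently and uniformly in $[1-\sigma,1+\sigma]$. Choose $w>0$ independently from any distribution with a density. For each $\mu>0$, with probability at least $1-\delta$, all KKT points of (2) are regular and satisfy*

$$\Gamma\le\frac{340\,(\bar d+1)(n+m)N^2D^3}{\sigma\delta}.\tag{18}$$

*Also with probability at least $1-\delta$, the limit of $\Gamma$ as $\mu\to0$ obeys (18) on all trajectories.*

*Proof.* Regularity holds almost surely by Lemma 1. Fix a coordinate $g$ of $v$ and all data except one coefficient $u=\kappa_\nu$. The system $\Phi=0$ consists of $n+m$ equations of degree at most $\bar d+2$ in $(u,v)\in\mathbb C^{n+m+1}$.

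Consider the irreducible components of its zero set that contain a point at which $\partial\Phi/\partial v$ is nonsingular. They are curves on which $u$ is not constant. By Bézout's inequality [8, Example 12.3.1], their degrees add up to at most $D$. Project them to the $(u,g)$-plane and discard the line $g=0$. We obtain a squarefree polynomial $Q(u,g)$ of degree at most $D$, all of whose irreducible factors involve $g$. It vanishes along every local branch of regular KKT points.

Let $S\subset\mathbb C$ consist of the zeros of $Q(u,0)$ and of the resultant of $Q$ and $\partial Q/\partial g$ with respect to $g$. Then $|S|\le D+D(D-1)=D^2$.

Suppose that $u_0$ has distance at least $R$ from $S$. Every branch $g(u)$ through a regular KKT point for $u=u_0$ extends to a holomorphic function without zeros on the disc of radius $R$ about $u_0$. Unless it is constant, it takes each value at most $D$ times.

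By Bloch's theorem [5, Theorem XII.1.4], for $R'<R$ the image of the disc under $\ln g$ contains a disc of radius $R'|g'(u_0)/g(u_0)|/72$. If this radius exceeded $\pi D$, the image would contain $D+1$ points that differ by multiples of $2\pi\mathrm i$. This is impossible, so

$$|g'(u_0)/g(u_0)|\le72\pi D/R.$$

Take $R=R_0|\bar\kappa_\nu|$. The probability that $u$ lies within $R$ of $S$ is at most $D^2R_0/\sigma$. Outside this event,

$$\Big|\frac{\partial\ln|g|}{\partial\ln|u|}\Big|\le\frac{108\pi D}{R_0}\le\frac{340D}{R_0}.$$

Choose $R_0=\sigma\delta/((n+m)ND^2)$ and take the union over all pairs $(g,\nu)$. The entries of each $b_\nu$ add up to at most $\bar d+1$, so (16) gives (18).

By (16) and (17), almost surely $\Gamma$ has a limit on each of the finitely many trajectories. The last claim follows from the first by Fatou's lemma. □

The logarithm of the bound (18) is polynomial in the size of the pattern and in $\ln(1/(\sigma\delta))$. Exponential growth of the bound itself cannot be avoided. In a chain of constraints $x^{(i+1)}=\kappa_i(x^{(i)})^2$, relative perturbations double at every link.

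### 5.2 The Size of the Eigenvalue Corrections

Let $\tilde Z$ be an orthonormal basis of the null space of $(XA)^T$. The scaled reduced Hessian of (2) is

$$\tilde R=\tilde Z^T\big(XWX+\mu\operatorname{diag}(w)\big)\tilde Z.$$

Assumption (G6) of [24] is enforced by correcting eigenvalues of this matrix that lie below a constant $M_H$. The report asks how $M_H$ should depend on $\mu$. For generic weights we can answer this question, in case (ii) even without generic coefficients.

**Theorem 5.** *In either case of Lemma 5, let $\Pi(\bar p)\neq0$. There are $c_2,c_3>0$ such that, for small $\mu$, every trajectory satisfies $\sigma_{\min}(\tilde R)\ge c_2\mu$. If $r=0$ and some component of $x$ tends to zero along the trajectory, then also $\sigma_{\min}(\tilde R)\le c_3\mu$.*

*Proof.* By (5), at a regular KKT point the leading $n\times n$ block of $K^{-1}$ is $\tilde Z\tilde R^{-1}\tilde Z^T$. Differentiating $F=0$ with respect to $w$ gives

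$$\frac{\partial\ln x}{\partial w}=\mu\,\tilde Z\tilde R^{-1}\tilde Z^T.$$

The left side is bounded by (17), which proves the first claim.

If $r=0$, then (8) gives $\partial\ln x/\partial s=-\mu\tilde Z\tilde R^{-1}\tilde Z^Tw$. By (17), this vector has a nonzero limit if a component of $x$ tends to zero. So $\mu\tilde R^{-1}$ is bounded away from zero. □

Consequently, a threshold $M_H=o(\mu)$ eventually leaves the exact Hessian unchanged on every trajectory of local minimizers. If $r=0$, a threshold with $M_H/\mu\to\infty$ eventually modifies it on every trajectory that approaches the boundary.

### 5.3 Problems without Strictly Feasible Points

With $r=0$, problem (2) may be infeasible, for example if (1) contains complementarity constraints. We can then replace each constraint by the pair

$$c^{(j)}(x)+\kappa_{j1}u_j-\kappa_{j2}u_j'=0,\qquad\kappa_{j3}u_j+\kappa_{j4}u_j'=\mu r^{(j)},\tag{19}$$

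with new nonnegative variables $u_j,u_j'$, positive new coefficients, and $r^{(j)}>0$. For $\mu=0$ this is equivalent to (1). For $\mu>0$ it has the form (2), with an enlarged pattern. The next result adapts a classical argument of Fiacco and McCormick [6].

**Proposition 1.** *Suppose that the data of the formulation (19) are as in Theorem 2. Then every strict local minimizer $x^*$ of (1) is the limit of the $x$-part of a trajectory that consists of strict local minimizers of the barrier problems.*

*Proof.* Choose a closed ball about $x^*$ in which $x^*$ is the only feasible minimizer. At $x=x^*+\mu^2\mathbf 1$ we have $c(x)=O(\mu^2)$. For small $\mu$, the solutions $u_j,u_j'$ of (19) are then positive and of exact order $\mu$. The barrier function at this point is $f(x^*)+O(\mu\ln(1/\mu))$.

The barrier problem, with $x$ restricted to the ball, therefore has a minimizer. The barrier term is at least $-C\mu$ there. Hence every limit of these minimizers as $\mu\to0$ is feasible for (1) and has objective value at most $f(x^*)$. So the minimizers converge to $x^*$, and for small $\mu$ they lie inside the ball.

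The Jacobian of (19) with respect to the new variables is nonsingular, so the minimizers are KKT points. One of the finitely many trajectories contains them for a sequence $\mu\to0$. By (17), its $x$-part converges to $x^*$. The reduced Hessian is nonsingular along the trajectory and positive semidefinite at these points. By continuity it is positive definite along the whole trajectory. □

For almost all data, Lemma 6 therefore applies at every strict local minimizer, however degenerate it is.

### 5.4 A Lower Bound for the Usual Steps

The change of variables is essential. Consider, with $x=(\xi_1,\xi_2,\xi_3)$ and positive coefficients, the problem

$$\min\ \kappa_1\xi_1\quad\text{s.t.}\quad c(x):=\kappa_2\xi_1^3-\kappa_3\xi_2-\kappa_4\xi_3=0,\quad x\ge0.\tag{20}$$

Its solution is the origin. For $r=0$ there is one trajectory, on which $\xi_1=\mu(w^{(1)}+3w^{(2)}+3w^{(3)})/\kappa_1$.

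**Proposition 2.** *For (20), let $x_{k+1}=x_k+\alpha_kd_k\ge0$, where $\alpha_k\in(0,1]$ and $c(x_k)+\nabla c(x_k)^Td_k=0$. If $x_0>0$ and $c(x_0)\ge0$, then $x_k^{(1)}\ge(2/3)^kx_0^{(1)}$ for all $k$.*

*Proof.* Suppose that $c(x_k)\ge0$ and $x_k^{(1)}>0$. The linearization of $c$ at $x_k$ has the value $(1-\alpha_k)c(x_k)\ge0$ at $x_{k+1}$. Since $c$ is convex on the orthant, $c(x_{k+1})\ge0$. Dropping the two nonpositive terms from the linearization gives

$$(x_k^{(1)})^3+3(x_k^{(1)})^2\big(x_{k+1}^{(1)}-x_k^{(1)}\big)\ge0.$$

Hence $x_{k+1}^{(1)}\ge\frac23x_k^{(1)}$, and the claim follows by induction. □

This covers the uncorrected line search steps of the barrier and SQP methods in [24] with $r=0$, for any Hessians and barrier parameters. From a point on the trajectory, such steps need $\Omega(\ln(1/\epsilon))$ iterations to reach distance $\epsilon$ from the solution. For almost all data and small $\mu$, Lemma 6 shows that Algorithm II with $s_{l+1}=2s_l$ needs $O(\ln\ln(1/\epsilon))$ iterations from the same point.

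## 6 Conclusions

For every pattern of monomials and almost all coefficients and weights, the barrier problems of a polynomial program remain uniformly well conditioned in the componentwise sense as $\mu\to0$. Under Assumptions G, and unless restoration fails, a filter barrier method in logarithmic variables attains order two for such data. It needs neither a constraint qualification, nor strict complementarity, nor a second order condition at its limit.

The results do not cover exceptional coefficients or general smooth functions, and the barrier weights must be generic. The rate is asymptotic. We have not bounded the cost of the finitely many line search phases, and the method has not been tested numerically.
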